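\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,algorithm}

\newcommand{\eps}{\varepsilon}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\comp}{\textsc{cr}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{The Sample Complexity of Learning Online Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much data does it take to learn a near-optimal online algorithm, and when must the learner be customized to the online problem? Anand, Ge, and Panigrahi studied these questions for rent-or-buy. We study them for every online problem with a finite competitive ratio. Let $\iota(\eps)$ be the least amount of information about the input that can improve the best expected competitive ratio by a factor of $1+\eps$. We prove that $d/\iota(\eps)$ samples suffice to come within $1+\eps$ of the best of any $e^d$ policies, on any distribution. For every problem, this bound is exact as $d$ grows, including its constant. Given a class of $e^d$ models that contains the truth, a single log-loss predictor attains it for all problems at once. Otherwise, customization can be necessary. We deduce that a problem is learnable if and only if it has consistent and robust algorithms. We also evaluate $1/\iota(\eps)$. It is $(\frac12+o(1))\eps^{-2}\ln\frac1\eps$ for rent-or-buy. It is $O(R\eps^{-2}\ln\frac1\eps)$ for every covering problem with competitive ratio $R$, which is tight for fractional set cover. For search on a line, it is about $e^{2/\eps}$.
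\end{abstract}

\section{Introduction}
\label{sec:intro}

Machine-learned predictions allow online algorithms to improve on their worst-case guarantees. Most work on this subject takes the predictions as given. Anand, Ge, and Panigrahi~\cite{AGP} proposed to study the whole path from training data to decisions, and to design the learner with the competitive ratio in mind. They did so for the rent-or-buy problem and suggested that the approach applies much more widely. Two questions are central to this program: {\em how many samples does it take to learn a near-optimal online algorithm, and when must the learner be customized to the online problem?}

Generic learning bounds do not settle these questions, for two reasons. First, the competitive ratio is an unbounded loss. A policy can be perfect on every training example and ruinous on a rare input. Second, the learner need not return one of the policies it is compared with. It can build a new online algorithm that hedges between them as the input unfolds. Both effects depend on the structure of the problem. We show that one quantity accounts for them exactly.

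\smallskip\noindent{\bf Online problems.}
Our main results use only the ratio $g(a,y)$ between the cost of an online algorithm $a$ on an input $y$ and the offline optimum for $y$. The running example is rent-or-buy, or {\em ski rental}. Here $y$ is the length of a season, renting costs $1$ per unit of time, buying costs $1$, and an algorithm chooses how long to rent before it buys.

\smallskip\noindent{\bf The learning framework.}
As in~\cite{AGP}, each input $y$ comes with features $x$, which are visible in advance, and $(x,y)$ has an unknown distribution $\K$. A {\em policy} maps features to online algorithms. The learner receives $n$ independent samples and returns a policy. Its expected competitive ratio should be within a factor of $1+\eps$ of that of the best policy in a class $\cH$. We measure the class by $d=\ln|\cH|$, and we assume no relation between $\K$ and $\cH$.

\smallskip\noindent{\bf Our Contributions.}
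We define the {\em advice threshold} $\iota(\eps)$ of an online problem as the least mutual information that a signal must have with a random input in order to improve the best expected competitive ratio by a factor of $1+\eps$. The definition involves no samples, learners, or hypothesis classes. Our main result (Theorem~\ref{thm:main}) is that for every online problem and every $\eps$, the optimal sample complexity is
\[
 (1-o(1))\cdot\frac{d}{\iota(\eps)}\qquad\text{as } d\to\infty .
\]
The upper bound $d/\iota(\eps)$ holds for all $d$. It is attained by a learner that uses the competitive ratio as its loss.

We then ask what this customization achieves. Suppose that the conditional law of $y$ given $x$ is one of $e^d$ known models. In this case a standard log-loss predictor, which knows nothing about the online problem, attains the same optimal bound for all problems and all $\eps$ (Theorem~\ref{thm:blackbox}). The customized learner has two advantages over it. It needs no correct model, and it pays for the number of policies, which may be far smaller than the number of models.

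Next, we connect sample complexity with the trade-off between consistency and robustness, the standard performance measure for algorithms with predictions. Let $r(\gamma)$ be the best worst-case ratio that one can guarantee while staying within $1+\gamma$ of an arbitrary suggested algorithm. We show that $1/\iota(\eps)$ is at least roughly $r(2\eps)/\eps$, and at most $O(\eps^{-2})$ times the area under the curve $r$ from $\Omega(\eps)$ to $1$ (Theorem~\ref{thm:tradeoff}). Thus consistent and robust algorithms are necessary for learning, even though the data are i.i.d. They are also sufficient, and the learner that shows this makes one call to empirical risk minimization.

Finally, we evaluate the formula for several classical problems (Theorems~\ref{thm:ski}, \ref{thm:cover}, and~\ref{thm:search}).
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l}
Problem & $1/\iota(\eps)$\\ \hline
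Ski rental & $(\frac12+o(1))\,\eps^{-2}\ln\frac1\eps$\\
Any covering problem with competitive ratio $R$ & $O(R\,\eps^{-2}\ln\frac1\eps)$\\
Fractional set cover with frequency $k\ge2$ & $\Theta(\ln k\cdot\eps^{-2}\ln\frac1\eps)$\\
Search on a line & $\exp\big(\frac2\eps\pm O(\ln\frac1\eps)\big)$
\end{tabular}
\end{center}
For comparison, the bounds in~\cite{AGP} concern ski rental alone. They assume Lipschitz or nearly deterministic labels, and for a single feature value the bound is $O(\eps^{-6})$.

Our theorems describe the worst class of a given size, and a class with special structure can be easier. The guarantees are in expectation over the training set. The optimal learner for a general problem need not be computationally efficient.

\smallskip\noindent{\bf Related Work.}
Consistency and robustness were introduced in~\cite{LV,PSK}. Optimal trade-offs are known for several problems, e.g.,~\cite{WZ,CSW,BP}, and~\cite{Sun,YK} weigh the two by the accuracy of the predictor. On the learning side, the closest work after~\cite{AGP} is that of Anand, Ge, Kumar, and Panigrahi~\cite{AGKP}, who design a regression loss for a family of online search problems. In the agnostic case they obtain ratio $1+O(\Delta)$, where $\Delta$ is the loss of the best predictor, and they prove an $\Omega(\eps^{-2})$ lower bound for approaching the optimum. Other work learns algorithms or predictions for particular problems~\cite{DKTVZ,LMRX,KBTV,CTT}, or selects algorithms with bounded costs by uniform convergence~\cite{GR}.

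Several of our tools are classical. Algorithm~\ref{alg:general} is Vovk's aggregating algorithm, which he proved optimal against adversarial sequences~\cite{Vovk}. We convert it to a batch learner by the progressive mixture method~\cite{YB,Catoni}. Audibert~\cite{Audibert} developed this combination for general losses and gave lower bounds for many specific ones. The advice threshold is an inverse of Stratonovich's value of information~\cite{Strat}; see~\cite{XR} for related upper bounds in Bayesian learning. Our lower bound uses random codes and the argument behind the strong converse for channel coding~\cite{Wolf}. To our knowledge, the exact match for i.i.d.\ data, the equivalence with consistency and robustness, and the bounds in the table are new.

\section{Preliminaries}
\label{sec:prelim}

An online problem consists of a set $Y$ of inputs, a set of deterministic online algorithms, and the ratios $g(b,y)\in[1,\infty]$. Ratios are strict, i.e., they allow no additive constant. An {\em algorithm} $a$ may be randomized, and then $g(a,y)$ is its expected ratio. For a distribution $Q$ on inputs, we write
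\[
 g(a,Q)=\ex_{y\sim Q}[g(a,y)]\qquad\text{and}\qquad G(Q)=\min_a g(a,Q).
\]
The function $G$ is concave. Distributions of features and inputs have finite support throughout; this avoids questions of measurability, and no bound depends on the size of the support. Information is measured in nats.

\begin{assumption}
\label{assump}
(i) Some algorithm has worst-case ratio $R<\infty$. (ii) For every input, some algorithm has ratio $1$ on it. (iii) The deterministic algorithms form a compact Hausdorff space on which each $g(\cdot,y)$ is lower semicontinuous.
\end{assumption}

We make this assumption throughout. Part (ii) says that an algorithm can hard-wire the optimal answers for one input. By Tychonoff's theorem, part (iii) holds when each request has finitely many answers, or a compact set of answers with lower semicontinuous costs. Randomized algorithms are Radon probability measures. They again form a compact space with lower semicontinuous ratios, so minima over algorithms are attained.

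In ski rental, a deterministic algorithm is a wait time $\theta\in[0,\infty]$. It pays $y$ if $y\le\theta$ and $1+\theta$ otherwise, and the optimum pays $\min\{y,1\}$. We break the tie $y=\theta$ in favor of renting, so that (iii) holds.

We use Yao's principle in the following form.

\begin{lemma}
\label{lem:yao}
Let $\phi:Y\to(-\infty,\infty]$. If $G(Q)\le\ex_{y\sim Q}[\phi(y)]$ for every $Q$, then some algorithm $a$ has $g(a,y)\le\phi(y)$ for every $y$.
\end{lemma}
\begin{proof}
Discard the inputs with $\phi(y)=\infty$. For finite $T$, let $C_T$ be the set of algorithms $a$ with $\ex_{b\sim a}\min\{g(b,y),T\}\le\phi(y)$ for all $y$. It is compact, and it is nonempty by the minimax theorem~\cite{Fan}. These sets decrease with $T$, so they have a common point. Monotone convergence completes the proof.
\end{proof}

The expected competitive ratio of a policy $h$ is $\comp(h,\K)=\ex_{(x,y)\sim\K}[g(h(x),y)]$. A {\em model} is a map $f$ from features to distributions on inputs.

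\begin{definition}
The sample complexity $n(d,\eps)$ is the least $n$ with the following property. For every feature set and every class $\cH$ of at most $e^d$ policies, there is a learner whose output $\hat h$ on $n$ samples satisfies, for every $\K$,
\begin{equation}
\label{eq:goal}
 \ex[\comp(\hat h,\K)]\le(1+\eps)\cdot\comp^*,\qquad\text{where }\comp^*=\min_{h\in\cH}\comp(h,\K).
\end{equation}
The well-specified sample complexity $n_0(d,\eps)$ is defined in the same way for classes $\cF$ of at most $e^d$ models. Here it is promised that the law of $y$ given $x$ is $f(x)$ for some $f\in\cF$, and $\comp^*=\ex[G(f(x))]$ is the optimum over all policies.
\end{definition}

Replacing each model by its optimal policy shows that $n_0(d,\eps)\le n(d,\eps)$.

An {\em experiment} is a finitely supported random triple $(u,z,y)$. We think of $u$ as public context, $z$ as advice, and $y$ as the input. Let $G(y\mid u)$ be the expected value of $G$ at the law of $y$ given $u$. This is the best expected ratio of an algorithm that sees $u$. Define $G(y\mid u,z)$ likewise. We omit $u$ when it is constant.

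\begin{definition}
The advice threshold of an online problem is
\[
 \iota(\eps)=\inf\big\{\,I(z;y\mid u)\ :\ G(y\mid u)>(1+\eps)\,G(y\mid u,z)\,\big\}\in[0,\infty],
\]
where $I$ denotes mutual information and the infimum is over experiments.
\end{definition}

\section{A General Learning Algorithm}
\label{sec:general}

In this section, we prove our main result. We use the conventions $1/0=\infty$ and $1/\infty=0$.

\begin{theorem}
\label{thm:main}
For every online problem and all $\eps,d>0$, we have $n(d,\eps)\le d/\iota(\eps)$. Moreover,
\[
 \lim_{d\to\infty}\frac{n(d,\eps)}{d}=\lim_{d\to\infty}\frac{n_0(d,\eps)}{d}=\frac1{\iota(\eps)}.
\]
\end{theorem}

The learner weighs the policies by their competitive ratios on the training data. At a test point, it merges the algorithms that they suggest into one. For a finitely supported distribution $\mu$ over algorithms and $\lambda>0$, define the soft minimum
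\[
 M_\lambda(\mu,y)=-\lambda\ln\ex_{b\sim\mu}\big[e^{-g(b,y)/\lambda}\big].
\]
An {\em $(\alpha,\lambda,\delta)$-combiner} maps each such $\mu$ to an algorithm $a$ with
\[
 g(a,y)\le\alpha\cdot\big(M_\lambda(\mu,y)-\lambda\delta\big)\qquad\text{for all }y.
\]

\begin{algorithm}[ht]
\caption{Learning with an $(\alpha,\lambda,\delta)$-combiner}
\label{alg:general}
{\bf Learning:} Draw $n$ samples $(x_j,y_j)$ and a uniform index $i\in\{0,\dots,n\}$. Give each $h\in\cH$ a probability proportional to $\exp\big(-\frac1\lambda\sum_{j\le i}g(h(x_j),y_j)\big)$.\\[3pt]
{\bf For test input $x$:} Let $\mu_i(x)$ be the resulting distribution of $h(x)$. Run the combiner's algorithm for $\mu_i(x)$.
\end{algorithm}

The first lemma is the standard analysis of this procedure.

\begin{lemma}
\label{lem:aggregate}
The expected competitive ratio of Algorithm~\ref{alg:general} is at most $\alpha\big(\comp^*+\lambda(\frac d{n+1}-\delta)\big)$.
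\end{lemma}
\begin{proof}
Assume that $\comp^*<\infty$, so that the weights do not all vanish. Take $n+1$ samples, and let $S_h=\sum_{j\le n+1}g(h(x_j),y_j)$. The following sum telescopes:
\[
 \sum_{i=0}^nM_\lambda\big(\mu_i(x_{i+1}),y_{i+1}\big)
 =-\lambda\ln\Big(\frac1{|\cH|}\sum_{h\in\cH}e^{-S_h/\lambda}\Big)\le\min_hS_h+\lambda d.
\]
Sample $i+1$ is a fresh test point for $\mu_i$. Take expectations, divide by $n+1$, and apply the guarantee of the combiner.
\end{proof}

Next, we show that the advice threshold supplies a combiner.

\begin{lemma}
\label{lem:dual}
Suppose that $\iota=\iota(\eps)$ is positive and finite. There is $\lambda>0$ with $(1+\eps)\lambda\le\eps/\iota$ such that every experiment $(z,y)$ satisfies
\begin{equation}
\label{eq:dual}
 G(y)\le(1+\eps)\Big(G(y\mid z)+\lambda\big(I(z;y)-\iota\big)\Big).
\end{equation}
For this $\lambda$, the problem has a $(1+\eps,\lambda,\iota)$-combiner.
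\end{lemma}
\begin{proof}
For $\delta\ge0$, let
\[
 \Phi(\delta)=\sup\Big\{\frac{G(y\mid u)}{1+\eps}-G(y\mid u,z)\ :\ I(z;y\mid u)\le\delta\Big\}.
\]
This function is bounded, since $1\le G\le R$. It is also concave: if we choose between two experiments by a coin that is recorded in $u$, then all three quantities in the definition are averaged. We have $\Phi(\delta)\le0$ for $\delta<\iota$ and $\Phi(\delta)>0$ for $\delta>\iota$. By continuity, $\Phi(\iota)=0$. A supporting line at $\iota$ gives $\Phi(\delta)\le\lambda(\delta-\iota)$ for all $\delta$, and its slope $\lambda$ is positive. This proves~\eqref{eq:dual}. For a constant input $y$, it reads $1\le(1+\eps)(1-\lambda\iota)$, which is the bound on $\lambda$.

Now fix $\mu$, and fix $Q$ with $\ex_{y\sim Q}[M_\lambda(\mu,y)]<\infty$. Draw $y\sim Q$. Then draw an algorithm $b$ from the distribution $\mu_y$ proportional to $\mu(b)e^{-g(b,y)/\lambda}$. By the definition of $\mu_y$,
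\[
 M_\lambda(\mu,y)=\ex_{b\sim\mu_y}[g(b,y)]+\lambda\,\KL(\mu_y\,\|\,\mu).
\]
Regard $b$ as the advice. An algorithm that sees $b$ can run it, so $\ex[g(b,y)]\ge G(y\mid b)$. Also, $\ex[\KL(\mu_y\|\mu)]\ge I(b;y)$. Hence~\eqref{eq:dual} gives
\[
 G(Q)\le(1+\eps)\big(\ex_{y\sim Q}[M_\lambda(\mu,y)]-\lambda\iota\big).
\]
Lemma~\ref{lem:yao} now yields the required algorithm.
\end{proof}

For the lower bound, we turn an experiment into a class of models by assigning advice to the features at random. Each sample then reveals about $I(z;y\mid u)$ nats about the true model. Until the total reaches $d$, the learner knows almost nothing about the advice at a new point. This abrupt transition is the reason that no constant is lost.

\begin{lemma}
\label{lem:code}
Suppose that an experiment has $G(y\mid u)>(1+\eps)G(y\mid u,z)$. Let $I=I(z;y\mid u)$ and $\delta>I$. Then $n_0(d,\eps)>d/\delta$ for all sufficiently large $d$.
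\end{lemma}
\begin{proof}
Let $P$ be the law of the experiment, $n=\lfloor d/\delta\rfloor$, and $N=\lfloor e^d\rfloor$. A feature is a pair $x=(u,s)$, where $u$ has its law under $P$ and $s$ is independent and uniform in $\{1,\dots,n^3\}$. For each $j\le N$ and each $x=(u,s)$, draw $z_j(x)$ independently from the law of $z$ given $u$. Define the model $f_j(x)=P(y=\cdot\mid u,z_j(x))$. The learner knows these models, and the true one is $f_J$ for a uniform index $J$. Averaged over the class and $J$, the benchmark $\comp^*$ equals $G(y\mid u,z)$. We show that the average ratio of every learner is at least $G(y\mid u)-o(1)$. It follows that some class admits no learner satisfying~\eqref{eq:goal}.

With probability $1-o(1)$, the $n$ training points and the test point have distinct values of $s$. Since ratios are nonnegative, we may condition on this event. The posterior probability $w_j$ of the event $J=j$ is proportional to
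\[
 \Lambda_j=\prod_{i=1}^n\frac{P(y_i\mid u_i,z_j(x_i))}{P(y_i\mid u_i)}.
\]
We claim that this posterior is spread out. Let $T=e^{n(I+\delta)/2}$. The variable $\ln\Lambda_J$ is a sum of $n$ i.i.d.\ bounded terms with mean $I$, so $\pr[\Lambda_J>T]=o(1)$. Let $\ex_0$ denote expectation when each $y_i$ is instead drawn from $P(\cdot\mid u_i)$, independently of the class. Changing measure, and using $\sum_jw_j\le1$,
\[
 \ex\big[w_J\one\{\Lambda_J\le T\}\big]=\frac1N\sum_j\ex_0\big[\Lambda_jw_j\one\{\Lambda_j\le T\}\big]\le\frac TN=o(1).
\]
Therefore $\ex\big[\sum_jw_j^2\big]=\ex[w_J]=o(1)$.

Consider the test point $x=(u,s)$. Given everything the learner sees, the probability that $z_J(x)$ equals a value $\zeta$ is
\[
 \pi(\zeta)=\sum_jw_j\one\{z_j(x)=\zeta\}.
\]
Given $u$ and the weights, the values $z_j(x)$ are still independent draws. So $\pi(\zeta)$ has mean $P(\zeta\mid u)$ and variance at most $\sum_jw_j^2$. Fix $\eta>0$. The experiment is finite, so with probability $1-o(1)$ we have $\pi(\zeta)\ge(1-\eta)P(\zeta\mid u)$ for all $\zeta$. On this event, the conditional law of the test input dominates $(1-\eta)P(y=\cdot\mid u)$. Every algorithm then has conditional expected ratio at least $(1-\eta)\,G(P(y=\cdot\mid u))$. The average ratio is thus at least $(1-\eta)G(y\mid u)-o(1)$, and $\eta$ is arbitrary.
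\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $0<\iota<\infty$, then Lemmas~\ref{lem:aggregate} and~\ref{lem:dual} give~\eqref{eq:goal} with $n=\lfloor d/\iota\rfloor$. If $\iota=\infty$, then the experiments with $z=y$ show that $G(Q)\le1+\eps$ for all $Q$. By Lemma~\ref{lem:yao}, no samples are needed. If $\iota=0$, the upper bound is vacuous. Finally, Lemma~\ref{lem:code} gives $\liminf_dn_0(d,\eps)/d\ge1/\iota$, and $n_0\le n$.
\end{proof}

\noindent{\bf Infinite classes.}
Lemma~\ref{lem:aggregate} only needs that $\cH$ has at most $e^d$ distinct restrictions to any $n+1$ features. To see this, run Algorithm~\ref{alg:general} on the restrictions to the training and test features. This set of restrictions is symmetric in the $n+1$ samples. We may therefore exchange the test point with sample $i+1$, and the proof is unchanged.

\section{Learning with a Black-Box Predictor}
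\label{sec:blackbox}

Algorithm~\ref{alg:general} uses the online problem during training. We now consider a predictor that does not. Given a class $\cF$ of models, the {\em log-loss predictor} draws a uniform $i\in\{0,\dots,n\}$. It outputs the average $\hat Q(x)$ of the distributions $f(x)$, with each model weighted by its likelihood on the first $i$ samples.

\begin{theorem}
\label{thm:blackbox}
For every online problem and every $\eps$ with $\iota(\eps)>0$, there is a map from predicted distributions to online algorithms with the following property. For any well-specified class of at most $e^d$ models, this map applied to the log-loss predictor satisfies~\eqref{eq:goal} whenever $n\ge\lfloor d/\iota(\eps)\rfloor$.
\end{theorem}
\begin{proof}
If $\iota=\infty$, no prediction is needed. Otherwise take $\lambda$ from Lemma~\ref{lem:dual}. We claim that for every $\hat Q$ there is an algorithm $a$ such that
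\begin{equation}
\label{eq:smooth}
 g(a,Q)\le(1+\eps)\Big(G(Q)+\lambda\big(\KL(Q\,\|\,\hat Q)-\iota\big)\Big)\qquad\text{for all }Q.
\end{equation}
Apply Lemma~\ref{lem:yao}, whose proof uses only Assumption~\ref{assump}(iii), with distributions $Q$ in the role of inputs. To check its hypothesis, let $Q$ be random, let $z=Q$, and draw $y\sim Q$. Then $G(y\mid z)=\ex[G(Q)]$ and $I(z;y)\le\ex[\KL(Q\|\hat Q)]$. So the hypothesis follows from~\eqref{eq:dual}.

Let $f$ be the true model. The telescoping sum in Lemma~\ref{lem:aggregate}, with the log loss in place of $g$ and with $\lambda=1$, gives the known bound $\ex[\KL(f(x)\|\hat Q(x))]\le d/(n+1)$. This is at most $\iota$. Substitute $Q=f(x)$ in~\eqref{eq:smooth} and take expectations.
\end{proof}

By Theorem~\ref{thm:main}, no customized learner improves on this bound, even by a constant factor, for the worst well-specified classes of large size. This is compatible with the margin-based algorithm of~\cite{AGP}, which uses the structure of ski rental to reduce the complexity of the class itself.

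\smallskip\noindent{\bf Without a correct model.}
Here customization can be necessary. Let the ski season be $1$, $4$, or $16$ with equal probability, and let $x=y$. Model $f_1$ predicts $1$ correctly and otherwise predicts the uniform distribution on $\{4,16\}$. Model $f_2$ predicts $16$ correctly and otherwise predicts the uniform distribution on $\{1,4\}$. Following $f_1$ has ratio $1$ when skis cost $2$, and following $f_2$ has ratio $1$ when they cost $8$. At price $B$, the best ratio on the uniform distribution over $\{B/2,2B\}$ is $5/4$. So an algorithm that sees only the prediction of the other model has ratio at least $7/6$. Any rule that selects a model without knowing the price therefore has ratio at least $13/12$ at one of the two prices, whatever its loss function and sample size.

\section{Robustness Bounds and Learnability}
\label{sec:robust}

We now relate the advice threshold to consistency and robustness.

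\begin{definition}
For $\gamma\in(0,1]$, let $r(\gamma)\in[1,\infty]$ be the least $t$ with the following property. For every algorithm $b$, there is an algorithm $a$ such that $g(a,y)\le\min\{(1+\gamma)g(b,y),\,t\}$ for all $y$.
\end{definition}

\begin{theorem}
\label{thm:tradeoff}
For every online problem and every $\eps\in(0,\frac12]$,
\[
 \frac{r(2\eps)-2R}{\eps\ln(2R/\eps)}\ \le\ \frac1{\iota(\eps)}\ \le\ \frac{90}{\eps^2}\int_{\eps/30}^1r(\gamma)\,d\gamma.
\]
\end{theorem}

\begin{corollary}
We have $n(d,\eps)=O_\eps(d)$ for all $\eps>0$ if and only if $r(\gamma)<\infty$ for all $\gamma>0$. The dependence on $1/\eps$ is polynomial if and only if $r(\gamma)$ is polynomial in $1/\gamma$.
\end{corollary}

The upper bound comes from Algorithm~\ref{alg:erm}. It chooses its level of robustness at random, because a fixed level leads to a weaker bound: for $r(\gamma)\approx1/\gamma$, the usual analysis of a truncated loss gives only $\eps^{-3}$. Let $c(t)=\inf\{\gamma:r(\gamma)\le t\}$ for $t\ge r(1)$, and let $c(t)=1$ for $t<r(1)$.

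\begin{algorithm}[ht]
\caption{Empirical minimization with random robustness}
\label{alg:erm}
{\bf Learning:} Draw $n$ samples. Find $\tilde h\in\cH$ with the least total competitive ratio on them.\\[3pt]
{\bf For test input $x$:} Let $b=\tilde h(x)$. Draw $t$ from the exponential distribution with mean $\lambda$. Run an algorithm $a_t$ with $g(a_t,y)\le\min\big\{(1+c(t))g(b,y),\ \max\{t,r(1)\}\big\}$ for all $y$.
\end{algorithm}

The algorithms $a_t$ exist by compactness.\footnote{There is no need to choose them measurably in $t$, since Lemma~\ref{lem:yao} gives one algorithm that meets the average of their bounds.} On every input, the expected ratio is at most $\lambda+r(1)$, whatever the training data. We will use the function
\[
 \psi(s)=\ex[\min\{s,t\}]=\lambda(1-e^{-s/\lambda}).
\]

\begin{lemma}
\label{lem:erm}
Let $\lambda\ge r(1)$ and $A=\int_0^1\min\{r(\gamma),\lambda\}\,d\gamma$. The expected competitive ratio of Algorithm~\ref{alg:erm} is at most
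\[
 \Big(1+\frac{A+4r(1)}\lambda\Big)\Big(1+\frac{\lambda d}n\Big)\comp^*.
\]
\end{lemma}
\begin{proof}
First fix $b$ and $y$, and write $g=g(b,y)$. For every $t$,
\[
 g(a_t,y)\le(1+c(t))\min\{g,t\}+2\min\{g,\lambda\}\cdot\one\{t<r(1)\}.
\]
If $c(t)>\gamma$, then $t<r(\gamma)$. Hence $\ex[c(t)]\le\int_0^1\pr[t<r(\gamma)]\,d\gamma\le A/\lambda$. The function $c(t)$ is nonincreasing and $\min\{g,t\}$ is nondecreasing, so they are negatively correlated. The first term thus has mean at most $(1+A/\lambda)\psi(g)$. Since $\min\{g,\lambda\}\le2\psi(g)$, the second has mean at most $(4r(1)/\lambda)\psi(g)$.

It remains to bound the mean of $\Psi_{\tilde h}$, where $\Psi_h=\ex_{\K}[\psi(g(h(x),y))]$. We use an exponential moment argument, as in~\cite{Catoni}. Let $S_h$ be the total ratio of $h$ on the samples. For every $h$,
\[
 \ex[e^{-S_h/\lambda}]=(1-\Psi_h/\lambda)^n\le e^{-n\Psi_h/\lambda}.
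\]
Summing over $\cH$ and applying Jensen's inequality gives $\ex[\max_h(n\Psi_h-S_h)]\le\lambda d$. Also $\ex[S_{\tilde h}]\le n\cdot\comp^*$. Therefore $\ex[\Psi_{\tilde h}]\le\comp^*+\lambda d/n$, and the lemma follows because $\comp^*\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
For the upper bound, let $S=\int_{\eps/30}^1r(\gamma)\,d\gamma$ be finite, and set $\lambda=30S/\eps\ge r(1)$. Then $r(1)\le A\le\eps\lambda/30+S=\eps\lambda/15$. For $n\ge90Sd/\eps^2$, each of the two factors in Lemma~\ref{lem:erm} is at most $1+\eps/3$. So $n(d,\eps)\le\lceil90Sd/\eps^2\rceil$, and Theorem~\ref{thm:main} gives the bound.

The lower bound is trivial if $\iota=0$. If $\iota=\infty$, there is a $(1+\eps)$-competitive algorithm, and the left side is negative. Otherwise, let $a_0$ be $R$-competitive, let $b$ be any algorithm, and let $p=\eps/(2R)$. Apply the combiner of Lemma~\ref{lem:dual} to the distribution $\mu$ with mass $p$ on $a_0$ and mass $1-p$ on $b$. By Jensen's inequality, $M_\lambda(\mu,y)\le g(b,y)+pR\le(1+\eps/2)g(b,y)$. Keeping only the term for $a_0$ gives $M_\lambda(\mu,y)\le R+\lambda\ln(1/p)$. The combined algorithm therefore has ratio at most $(1+2\eps)g(b,y)$, and also at most $2R+(\eps/\iota)\ln(2R/\eps)$. The latter is thus an upper bound on $r(2\eps)$.
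\end{proof}

For example, Christianson, Shen, and Wierman~\cite{CSW} show that in any metrical task system, one can stay within $1+\gamma$ of one algorithm and within $2^{O(1/\gamma)}$ of another. So $r(\gamma)\le R\cdot2^{O(1/\gamma)}$, and these problems can be learned with $dR\cdot2^{O(1/\eps)}$ samples, for any horizon and diameter.

\section{Learning to Rent, Cover, and Search}
\label{sec:apps}

In this section, $\eps$ is sufficiently small, and $o(1)$ refers to $\eps\to0$.

\subsection{Ski Rental and Covering Problems}

In a {\em covering problem}, an algorithm maintains a growing solution, which is a set or a nonnegative vector. Any enlargement of a feasible solution is feasible, and the cost is monotone and subadditive under union (coordinatewise maximum). Examples include set cover, Steiner forest, and the parking permit problem. In weighted set cover, the {\em frequency} is the largest number of sets that contain one element.

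\begin{theorem}
\label{thm:ski}
For ski rental, $1/\iota(\eps)=(\frac12+o(1))\,\eps^{-2}\ln\frac1\eps$. For every $d\ge1$, we have $n(d,\eps)=\Theta(d\,\eps^{-2}\ln\frac1\eps)$.
\end{theorem}

\begin{theorem}
\label{thm:cover}
Let $d\ge1$. Every covering problem with competitive ratio $R$ has $n(d,\eps)=O(dR\,\eps^{-2}\ln\frac1\eps)$. Fractional weighted set cover with frequency $k\ge2$ has $n(d,\eps)=\Theta(d\ln k\cdot\eps^{-2}\ln\frac1\eps)$.
\end{theorem}

To get the sharp constant for ski rental, we construct an explicit combiner. It delays the earliest purchases that $\mu$ suggests.

\begin{lemma}
\label{lem:skicombiner}
For $\lambda\ge1$, ski rental has an $(\alpha,\lambda,0)$-combiner with $\alpha=1+\frac{\ln\lambda+O(1)}{8\lambda}$.
\end{lemma}
\begin{proof}
Replace $\mu$ by the distribution of wait times that it induces. By Jensen's inequality, this does not increase $M_\lambda$. Let $\theta(v)$, $v\in[0,1]$, be its nondecreasing quantile function. Put $\kappa=1/(8\lambda)$ and
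\[
 m(v)=\begin{cases}1&\text{if }v\le2\kappa,\\ \kappa/(v-\kappa)&\text{if }v>2\kappa,\end{cases}
 \qquad Z=\int_0^1\frac{dv}{1+m(v)}\ \ge\ 1-2\kappa-\kappa\ln\frac1\kappa.
\]
The algorithm $a$ draws $v$ with density $1/(Z(1+m(v)))$, and independently draws $t$ so that $t-1$ is exponential with mean $\lambda$. It uses the wait time $\min\{\max\{\theta(v),m(v)\},\,t\}$. We show that $\alpha=(1+1/\lambda)/Z$ suffices. Fix $y$, and write $g_v=g(\theta(v),y)$ and $M=M_\lambda(\mu,y)\ge1$.

\smallskip\noindent{\bf Case I: $y\le1$.}
Here $t$ has no effect. If $v\le\kappa+\kappa/y$, then $m(v)\ge y$ and the ratio is $1$. Set $g'_v=1$ for these $v$, and $g'_v=g_v$ for the others. Given $v$, the ratio is at most $(1+m(v))g'_v$. So $g(a,y)\le\frac1Z\int g'_v\,dv$.

The set $\{v:\theta(v)<y\}$ is an initial interval. We have $g_v\in[1/y,1+1/y]$ on it, and $g_v=1$ outside it. If it is contained in $[0,\kappa+\kappa/y]$, then $\int g'_v\,dv=1\le M$. Otherwise,
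\[
 \int g'_v\,dv\le\int g_v\,dv-\Big(\kappa+\frac\kappa y\Big)\Big(\frac1y-1\Big)=\int g_v\,dv-\frac1{8\lambda y^2}+\kappa\le M+\kappa.
\]
The last step is Hoeffding's lemma for a variable with range of length $1/y$. In both cases, $g(a,y)\le\alpha M$.

\smallskip\noindent{\bf Case II: $y>1$.}
Given $v$ and $t$, the ratio is at most $t+1$. If $t\ge g_v$, then the cap at $t$ has no effect, and the ratio is at most $(1+m(v))g_v$. So it is always at most $(1+m(v))(\min\{g_v,t\}+\one\{t<g_v\})$. We have $\ex_t[\min\{g_v,t\}]=1+\psi(g_v-1)$ and $\pr[t<g_v]=\psi(g_v-1)/\lambda$. Hence
\[
 g(a,y)\le\alpha\Big(1+\int\psi(g_v-1)\,dv\Big)\le\alpha M,
\]
where the last step uses $1-s\le-\ln s$ at $s=\int e^{-(g_v-1)/\lambda}\,dv$.
\end{proof}

One experiment gives the lower bounds in both theorems. As in the classical lower bound for ski rental~\cite{KMMO}, we start from a distribution on which buying early and buying late are equally good. The advice then perturbs it on all time scales at once. This is the source of the logarithm.

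\begin{lemma}
\label{lem:experiment}
Let $\rho=1$ for ski rental, and $\rho=\sum_{i<k}1/i$ for fractional set cover with frequency $k$. There is an experiment $(z,y)$ in which $z$ is a uniform sign, $G(y)>(1+\eps)G(y\mid z)$, and
\[
 I(z;y)\le\frac{(2+o(1))\,\eps^2}{\rho\ln(1/\eps)},
\]
uniformly in $k$.
\end{lemma}
\begin{proof}
Let $\tau>0$ be small, and let $J=\lfloor1/(\tau\ln\frac1\tau)\rfloor$, so that $J\tau=o(1)$. An input either ends after $j\in\{1,\dots,J\}$ {\em days}, or is {\em long}. In ski rental, a day has length $\tau$, and the long input is $y=2$.

In set cover, one big set of cost $1$ contains all elements. Each day has $k-1$ new sets of cost $\tau/\rho$, which are initially alive. The following happens $k-1$ times: an element arrives that lies in the big set and the day's living sets, and then a uniformly random living set dies. The long input has $J$ days, followed by an element that lies only in the big set.

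In both problems, the optimum is $j\tau/\rho$ for $j$ days and $1$ for the long input. Consider any algorithm. Given that day $j$ occurs, let $p_j$ be the expected amount of the skis, or of the big set, that it has bought by the end of that day. It then pays at least $\tau(1-p_j)$ in expectation for the rent, or the small sets, of day $j$. For set cover, this holds because with $i$ sets alive, the dying set carries a $1/i$ share of their mass in expectation. On the long input, the algorithm pays at least $1$ in addition to these daily costs.

Define
\[
 w_j=C\tau(1-\tau)^{j-1},\qquad w_\infty=C(1-\tau)^J,\qquad Q_j=w_j\cdot\frac{j\tau}\rho,\qquad Q_\infty=w_\infty,
\]
where $C=1+o(1)$ makes $Q$ a distribution on the $J+1$ lengths. The expected ratio under $Q$ is the sum of the expected costs with weights $w$. The inputs that contain day $j$ have total weight $w_j/\tau$. So the expected ratio is at least
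\[
 \sum_{j\le J}\Big(\frac{w_j}\tau\cdot\tau(1-p_j)+w_jp_j\Big)+w_\infty=C.
\]
Two algorithms attain $C$. The {\em eager} one buys at once. The {\em patient} one rents for $J$ days and then buys. In set cover, renting means taking a random living set whenever an element is uncovered, which costs $\tau$ per day in expectation.

Given $z=\pm1$, let the input have $j$ days with probability $Q_j(1\pm1/j)$, and be long with probability $Q_\infty\mp\sigma$. Here $\sigma=\sum_jQ_j/j=o(\tau/\rho)$. The marginal law is $Q$, so $G(y)=C$. Let
\[
 W=\sum_{j\le J}\frac{w_j}j=(1+o(1))\,\tau\ln\frac1\tau.
\]
Given $z=-1$, the eager algorithm has expected ratio $C-W+\sigma$. The patient algorithm has ratio $\rho$ on the short inputs and at least $1$ on the long one. So given $z=1$, its expected ratio is at most $C+\sigma(\rho-1)$. It follows that $G(y\mid z)\le C-W/2+o(\tau)$.

To bound the information, use $\frac12[(1+s)\ln(1+s)+(1-s)\ln(1-s)]\le s^2/2+s^4$ for $|s|\le1$. This gives
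\[
 I(z;y)\le\sum_{j\le J}Q_j\Big(\frac1{2j^2}+\frac1{j^4}\Big)+O(\sigma^2)=\frac{\tau W}{2\rho}+O\Big(\frac{\tau^2}\rho\Big).
\]
A suitable $\tau=(2+o(1))\,\eps/\ln\frac1\eps$ gives both claims.
\end{proof}

When the advice is one bit, the following form of Assouad's argument gives a lower bound for every $d$.

\begin{lemma}
\label{lem:assouad}
If $z$ is a uniform sign and $G(y)>(1+2\eps)G(y\mid z)$, then $n_0(d,\eps)\ge\lfloor d\rfloor/(8I(z;y))$ for all $d\ge1$.
\end{lemma}
\begin{proof}
Take $D=\lfloor d\rfloor$ equally likely features with independent uniform signs $z_x$. At feature $x$, draw the input from the law of $y$ given $z=z_x$. There are $2^D\le e^d$ such models. Let $n\le D/(8I(z;y))$. The samples carry at most $nI(z;y)\le D/8$ nats about all the signs. By independence, they carry at most $1/8$ about the sign of an average feature. Let $\beta$ be the posterior mean of the sign at the test point. Pinsker's inequality gives $\ex[\beta^2]\le1/4$.

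The posterior law of the test input is a mixture of the marginal law of $y$, with weight $1-|\beta|$, and its law given $z=\operatorname{sign}\beta$. By the concavity of $G$ and $\ex[\beta]=0$, the learner's average ratio is at least
\[
 (1-\ex|\beta|)\,G(y)+\ex|\beta|\cdot G(y\mid z)\ge\tfrac12\big(G(y)+G(y\mid z)\big)>(1+\eps)G(y\mid z).
\]
The average of $\comp^*$ is $G(y\mid z)$, so~\eqref{eq:goal} fails for some model.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ski}]
Use Lemma~\ref{lem:skicombiner} with $\lambda=\ln(1/\eps)/(4\eps)$, so that $\alpha=1+(\frac12+o(1))\eps$. By Lemma~\ref{lem:aggregate}, the expected ratio is at most $\alpha(1+\frac{\lambda d}{n+1})\comp^*$. Thus $n(d,\eps)\le(2+o(1))\lambda d/\eps$ for all $d$. With Theorem~\ref{thm:main}, this gives both upper bounds. Lemma~\ref{lem:experiment} gives the lower bound on $1/\iota(\eps)$. The same lemma at accuracy $2\eps$, together with Lemma~\ref{lem:assouad}, gives the lower bound for every $d$.
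\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
We bound $r(\gamma)$ by a folklore switching rule. Simulate the suggested algorithm $b$ and an $R$-competitive algorithm $a_0$. After each request, add the current solution of $a_0$ if its cost is at most $\gamma$ times that of $b$, and add the current solution of $b$ otherwise. The final solution is the union of the last solutions added from each of the two. Its cost is at most $1+\gamma$ times the cost of $b$, and at most $1+1/\gamma$ times the cost of $a_0$. So $r(\gamma)\le2R/\gamma$. The proof of Theorem~\ref{thm:tradeoff} then gives $n(d,\eps)\le\lceil180\,dR\,\eps^{-2}\ln(30/\eps)\rceil$.

Fractional set cover with frequency $k$ has $R=O(\ln k)$~\cite{BN}. Lemmas~\ref{lem:experiment} and~\ref{lem:assouad} give the matching lower bound.
\end{proof}

The learner for covering problems needs only one empirical minimization and the two simulations. It is efficient whenever these are.

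\subsection{Search on a Line}

A searcher starts at $0$ and takes unit steps until it reaches a hidden integer $y\ne0$. Its ratio is the number of steps divided by $|y|$. Doubling gives $R\le9$~\cite{BCR}. So this problem, like ski rental, has a small competitive ratio, but it is much harder to learn.

\begin{theorem}
\label{thm:search}
For search on a line, $\ln(1/\iota(\eps))=\frac2\eps\pm O(\ln\frac1\eps)$.
\end{theorem}
\begin{proof}
For the lower bound, let $U=\lfloor e^{2/\eps-6}\rfloor$, $H=\sum_{i\le U}1/i\le2/\eps-5$, and $p=1/(\eps U)\le\eps$. Let $y=-1$ with probability $p$, and $y=i$ with probability $(1-p)/(iH)$ for $1\le i\le U$. The advice $z$ is the sign of $y$. Then $G(y\mid z)=1$ and $I(z;y)\le p\ln(e/p)=O(\eps^{-2}e^{-2/\eps})$.

Consider a deterministic walk with finite expected ratio. Let $j\ge0$ be the rightmost point that it visits before $-1$. If $j+1>\eps U$, then the target $-1$ adds at least $2jp\ge1$ to the expected ratio. Otherwise, every target $i>j$ costs at least $2(j+1)$ extra steps. This adds at least
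\[
 \frac{2(j+1)(1-p)}H\sum_{i=j+1}^U\frac1{i^2}\ \ge\ \frac{2(1-p)}H\Big(1-\frac{j+1}{U+1}\Big)\ \ge\ \frac{2(1-\eps)^2}{2/\eps-5}\ >\ \eps.
\]
So $G(y)>1+\eps$, and $\iota(\eps)\le I(z;y)$.

For the upper bound, fix $\gamma$. Let $B=e^{2/\gamma+4}$, draw $\xi$ uniformly from $[0,1)$, and set $T_i=B^{i+\xi}$ for $i\ge0$. Follow the suggested walk $b$. After its first $\lfloor T_i\rfloor$ steps, go to the origin, visit all integers within distance $\gamma T_i$ of it, and return. This detour takes at most $(2+4\gamma)T_i$ steps. The target is found no later than in the first detour with $T_i\ge|y|/\gamma$, and that detour has $T_i<B|y|/\gamma$.

Let $L$ be the smaller of $B|y|/\gamma$ and the number of steps that $b$ needs. We follow $b$ for at most $L$ steps, and we make only detours with $T_i<L$. Since $\ex\big[\sum_{T_i<L}T_i\big]\le L/\ln B$, the expected cost is at most $(1+\gamma)L$. Hence $r(\gamma)\le2B/\gamma$.

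Now take $\gamma=\eps-\eps^2$, $\lambda=20r(\gamma)/\eps^2$, and $n\ge4\lambda d/\eps^2$ in Lemma~\ref{lem:erm}. We have $A\le\gamma\lambda+r(\gamma)$, so the product of the two factors is at most $(1+\gamma+\eps^2/4)(1+\eps^2/4)\le1+\eps$. Since $2/\gamma=2/\eps+O(1)$, this gives $1/\iota(\eps)=O(\eps^{-5}e^{2/\eps})$.
\end{proof}

\section{Conclusion and Future Work}
\label{sec:conclusion}

The number of samples needed to learn an online algorithm is the description length of the policy class divided by the advice threshold of the problem. This reduces a statistical question to one about a single run of the online problem, to which the tools of competitive analysis apply. It also gives the trade-off between consistency and robustness a second meaning, as a measure of how much data a problem requires.

Several questions remain. The advice threshold has yet to be determined for $k$-server, matching, and scheduling. We do not know when the exact bound can be attained with polynomially many calls to empirical risk minimization. Finally, our training examples reveal the entire input. It would be useful to have a similar formula when they reveal only the cost of the algorithm that was run.

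\end{document}
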